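# Sharp Error Bounds and Optimal Planners for Masked Diffusions with Few Masks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Masked diffusion models generate $N$ tokens in $K<N$ steps by sampling the tokens of each step as if they were conditionally independent. A uniformly random unmasking order keeps the resulting factorization error small for every target. However, the denoiser must then be learned at exponentially many masks, whereas an autoregressive model needs only $N$. We determine what can be achieved with $F\ge K$ masks. On any alphabet of size $q$, the minimax factorization error is $(1+o(1))\Phi\log q$ whenever $\Phi\gg (N/K)^3$, where $\Phi=N-F$ for $F\le (N+K)/2$ and $\Phi=(N-K)^2/(4(F-K))$ for larger $F$. In particular, an error of $\varepsilon\log q$ per token, with $\varepsilon\le1/2$, costs asymptotically $N/(4\varepsilon)$ masks throughout the range $N^{2/3}\ll K\ll N$. A linear number of masks remains sufficient for $K=N^\delta$, for any fixed $\delta>0$. The optimal planners are built from wavefront schedules with a random delay.

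## 1. Set-up, background and objectives

Let $\pi$ be a probability distribution on $\mathcal X^N$, where $\mathcal X$ has $q\ge2$ elements, and let $X\sim\pi$. We write $[N]=\{1,\dots,N\}$, $X_A=(X_i)_{i\in A}$ and $X_{-i}=X_{[N]\setminus\{i\}}$. Entropy $H$ and mutual information $I$ are measured in nats.

Autoregressive models and masked diffusion models (MDMs) both rely on a denoiser that approximates the conditionals $\pi(x_i\mid x_S)$ for $i\notin S$. We call the set $S$ of visible coordinates a *mask*. An autoregressive model has $N$ masks and takes $N$ steps. An MDM takes fewer steps but is trained on all masks, some of which can pose much harder learning problems than others [9]. This paper studies how many masks the speed-up requires.

**Schedules and factorization error.** We use the framework of Lavenant and Zanella [11]. A *schedule* is an ordered partition $\mathbf z=(z_1,z_2,\dots)$ of $[N]$ into non-empty sets. Its masks are the sets $\mathbf z_{<k}=z_1\cup\dots\cup z_{k-1}$, one for each step. At step $k$ the coordinates in $z_k$ are drawn independently from their conditionals given $x_{\mathbf z_{<k}}$. The dependence ignored by such a step is the conditional total correlation
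$$\mathrm{TC}_\pi(z\mid S)=\sum_{i\in z}H(X_i\mid X_S)-H(X_z\mid X_S)\in[0,|z|\log q].$$
By the chain rule, the error of the whole schedule is
$$E(\mathbf z;\pi)=\sum_k \mathrm{TC}_\pi(z_k\mid\mathbf z_{<k})=\sum_k\sum_{i\in z_k}H(X_i\mid X_{\mathbf z_{<k}})-H(X).\tag{1}$$

A *planner* is a distribution $\nu$ over schedules, and its *factorization error* is $E_{\rm fact}(\nu;\pi)=\mathbb E_{\mathbf z\sim\nu}[E(\mathbf z;\pi)]$. Planners that look at the generated tokens are treated in Proposition 3. With exact conditionals, the output law $p_{\rm alg}$ satisfies $\mathrm{KL}(\pi\|p_{\rm alg})\le E_{\rm fact}$. A learned denoiser adds a term that involves only the masks the planner visits [11, Prop. 2].

**A budget of masks.** Throughout, $s=N/K$ is the speed-up and
$$D(\pi)=\frac1N\sum_{i=1}^NI(X_i;X_{-i})\le\log q.$$
Two extreme cases are understood. A single schedule with $K$ steps has $K$ masks, and its worst-case error is $(N-K)\log q$ [11, Prop. 3 and Lemma 4]. A uniformly random order with balanced step sizes has error at most $(\lceil s\rceil-1)D(\pi)$ [11, Thm. 7], see also [12], but it visits exponentially many masks.

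To lighten training, Section 4.4 of [11] suggests drawing one random schedule and keeping it. For a target chosen before the draw, this works with high probability. It cannot work for all targets at once, and a trained model is typically run on many targets, for instance one per prompt. We therefore look for a small family of masks that serves every target.

Let $\mathcal N(K,F)$ be the set of planners whose schedules have at most $K$ steps each and at most $F$ distinct masks altogether. Define
$$\mathcal E(N,K,F)=\inf_{\nu\in\mathcal N(K,F)}\ \sup_\pi\ \frac{E_{\rm fact}(\nu;\pi)}{\log q}.$$
We omit $q$ from the notation, since our main bounds hold uniformly in $q\geq 2$. A schedule has as many masks as steps, so we may assume $K\le\min(N,F)$.

**Objective and contributions.** *How does $\mathcal E$ decrease as the budget $F$ grows, and which planners make the best use of it?*

The answer involves the function
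$$\Phi(u,v)=\max_{0\le p\le1}p(u-pv)=\begin{cases}u-v&\text{if } v\le u/2,\\[2pt] u^2/(4v)&\text{if } v>u/2.\end{cases}\tag{2}$$
Our main result (Theorem 7) is that, with $\Phi=\Phi(N-K,F-K)$,
$$\Phi\le\mathcal E(N,K,F)\le\Phi+O\big(\Phi^{3/4}+s^3\big).$$
The lower bound (Theorem 2) comes from a random linear code built out of the masks. It survives when the planner knows the target. On large alphabets it also holds for adaptive planners and for the divergence $\mathrm{KL}(\pi\|p_{\rm alg})$ itself (Proposition 3).

The upper bound comes from cutting the sequence into rows and generating them in parallel, each row lagging behind the previous one by a common random delay (Theorem 5). When $s\to\infty$, one such planner is optimal at every entropy level simultaneously, and its worst-case error is entropy times redundancy divided by $F$ (Theorem 9). With several delays, $O(N)$ masks and $O(s)$ schedules give any fixed error per token in $N^\delta$ steps (Theorem 10).

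**Related work.** The step sizes of random-order planners are optimized in [5, 11, 14, 18]. Fixed schedules are known to be accurate under Markov or mixing assumptions on the target [15, 19]. Shih et al. [16] train any-order models on fewer conditionals, and Cai and Shi [3] study how the distribution of masks affects the identifiability of the joint law. These works do not bound the worst-case error in terms of the number of masks. One such bound follows by applying the random-order estimate inside consecutive blocks of length $B$, as in block diffusion [2]. It gives an error of about $(s/B)\log q$ per token, so that accuracy $\varepsilon$ costs a number of masks exponential in $s/\varepsilon$.

Several of our ingredients have earlier sources. Wavefront schedules go back to Lamport [10]. They are used for images and audio [6, 7, 20], where they are justified by locality or by experiment. Linear codes appear as hard targets in [1, 5], and our construction extends the example in [11, Lemma 4]. The completion of the square in Lemma 4 is the device by which Strassen [17] degenerates the matrix multiplication tensor to a diagonal one. For two rows, Theorem 5(i) is a consequence of the chain rule, close to the conservation law of [13].

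## 2. Worst-case lower bounds

Fix a family $\mathcal F$ of at most $F$ proper subsets of $[N]$. Call a schedule *admissible* if it has at most $K$ steps and all its masks are in $\mathcal F$.

Identify $\mathcal X$ with $\mathbb Z_q$. For a subgroup $C$ of $\mathbb Z_q^N$, let $\pi_C$ be the uniform distribution on $C$. Under $\pi_C$ the vector $X_A$ is uniform on the projection $C_A$, so that $H(X_A)=\log|C_A|$.

Let $e_S$ be the vector equal to $0$ on $S$ and to $1$ elsewhere. If $e_S\in C$, then $\pi_C$ is invariant under adding $e_S$, and hence
$$H(X_i\mid X_S)=\log q\qquad\text{for all } i\notin S.\tag{3}$$
Thus one generator is enough to make one mask uninformative. We apply this to a random subfamily of $\mathcal F$.

**Lemma 1.** *Let $(\xi_S)_{S\in\mathcal F}$ be independent Bernoulli variables with parameter $p$, and let $C_0$ be a random subgroup independent of them. Let $C$ be generated by $C_0$ and $\{e_S:\xi_S=1\}$. Then every admissible schedule satisfies*
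$$\mathbb E[E(\mathbf z;\pi_C)]\ge p\Big(\big(N-(1-p)K\big)\log q-\mathbb E\log|C|\Big).$$

*Proof.* Consider step $k$, with mask $S=\mathbf z_{<k}$, and set
$$Y_k=H(X_{z_k}\mid X_S)=\log|C_{S\cup z_k}|-\log|C_S|.$$
Let $Y_k^0$ and $Y_k^1$ be the values of $Y_k$ when $\xi_S$ is set to $0$ and to $1$, with all other variables unchanged. Adding the generator $e_S$ does not change $C_S$, and it multiplies $|C_{S\cup z_k}|$ by at most $q$. Hence $Y_k^1\le Y_k^0+\log q$, and
$$\mathbb EY_k=p\,\mathbb EY_k^1+(1-p)\,\mathbb EY_k^0\ge \mathbb EY_k^1-(1-p)\log q.$$
When $\xi_S=1$, the total correlation of the step is $|z_k|\log q-Y_k^1$ by (3). When $\xi_S=0$, it is non-negative. Therefore
$$\mathbb E[\mathrm{TC}_{\pi_C}(z_k\mid S)]\ge p\big(|z_k|\log q-(1-p)\log q-\mathbb EY_k\big).$$
Now sum over the at most $K$ steps, using $\sum_k|z_k|=N$ and $\sum_kY_k=\log|C|$. ∎

**Theorem 2.** *For all $K\le\min(N,F)$ we have $\mathcal E(N,K,F)\ge\Phi(N-K,F-K)$.*

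*Proof.* Let $\mathcal F$ be the family of masks of some $\nu\in\mathcal N(K,F)$, and take $C_0=\{0\}$. Each generator multiplies $|C|$ by at most $q$, so $\mathbb E\log|C|\le pF\log q$. By Lemma 1, every admissible $\mathbf z$ satisfies
$$\mathbb E[E(\mathbf z;\pi_C)]\ge p\big((N-K)-p(F-K)\big)\log q.\tag{4}$$
Choose $p$ as in (2) and average over $\mathbf z\sim\nu$. Some realization of $C$ then has $E_{\rm fact}(\nu;\pi_C)\ge\Phi(N-K,F-K)\log q$. ∎

The number of schedules plays no role in this argument. This matters because $F$ masks can be combined into exponentially many schedules. The next result, proved in the appendix, shows that choosing cleverly among them does not help.

**Proposition 3.** *Fix $\mathcal F$ and write $\Phi=\Phi(N-K,F-K)$.*

*(i) There is a target $\pi$ such that $E(\mathbf z;\pi)\ge(\Phi-1)\log q-3\log N$ for every admissible $\mathbf z$.*

*(ii) If $q=2^m$, there is a target $\pi$ with the following property. Let each $z_k$ be chosen by any randomized rule, which may depend on $\pi$ and on the tokens already generated, and which only produces admissible schedules. With exact conditionals, the output law satisfies*
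$$\mathrm{KL}(\pi\|p_{\rm alg})\ge\Big(\Phi-N\sqrt{\log(2F)/m}\Big)\log q.$$

## 3. The wavefront case

Give the coordinates $i\in[N]$ distinct labels $(b_i,c_i)\in\mathbb Z\times\mathbb Z^d$. We think of $c_i$ as a row and of $b_i$ as a position within it. For a *delay* $r\in\mathbb Z^d$, coordinate $i$ is unmasked at time
$$\tau_i(r)=b_i+\langle r,c_i\rangle.$$
The *wavefront schedule* $\mathbf z^r$ consists of the non-empty level sets of $\tau(r)$, in increasing order. Set
$$S_i(r)=\{j:\tau_j(r)<\tau_i(r)\},\qquad h_i(r)=H(X_i\mid X_{S_i(r)}).$$
Then (1) reads $E(\mathbf z^r;\pi)=\sum_ih_i(r)-H(X)$.

### 3.1 Comparing wavefronts with sequential sampling

For a single delay $r$, the sum $\sum_ih_i(r)$ can be much larger than $H(X)$. The excess disappears if each row is evaluated at its own, suitably shifted, delay.

**Lemma 4.** *For every target $\pi$, every $a\in\mathbb Z^d$ and every $A\subseteq[N]$,*
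$$\sum_{i\in A}h_i(a+c_i)\le H(X_A).$$

*Proof.* Let $\rho_i=\tau_i(a)+\frac12|c_i|^2$, where $|\cdot|$ is the Euclidean norm. Expanding the square gives
$$\tau_i(a+c_i)-\tau_j(a+c_i)=\rho_i-\rho_j+\tfrac12|c_i-c_j|^2.$$
Suppose that $j\ne i$ and $\rho_j\le\rho_i$. If $c_j\ne c_i$, the right-hand side is positive. If $c_j=c_i$, it is positive as well, because then $\rho_i-\rho_j=b_i-b_j\ne0$. In both cases $j\in S_i(a+c_i)$.

List $A$ in non-decreasing order of $\rho$, and let $P_i$ be the set of predecessors of $i$ in this list. We have shown that $P_i\subseteq S_i(a+c_i)$. Since conditioning reduces entropy [4], $h_i(a+c_i)\le H(X_i\mid X_{P_i})$. These upper bounds add up to $H(X_A)$ by the chain rule. ∎

### 3.2 Resulting upper bounds

Take $d=1$ and $N=n\ell$. Cut the sequence into $n$ consecutive rows of length $\ell$, so that $i=c_i\ell+b_i$ with $1\le b_i\le\ell$ and $0\le c_i\le n-1$. Let $\nu_{\ell,M}$ be the planner that draws $r$ uniformly from $\{0,\dots,M-1\}$ and runs $\mathbf z^r$. Each of its schedules has at most
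$$\ell+(n-1)(M-1)\tag{5}$$
steps. When $nM\ll\ell$, it therefore takes about $\ell$ steps and uses at most about $\ell M$ masks.

**Theorem 5.** *The following bounds hold for every target $\pi$.*

*(i)* $\displaystyle E_{\rm fact}(\nu_{\ell,M};\pi)\le\frac1M\sum_{j=1}^{n-1}I(X_{\le j\ell};X_{>j\ell})\le\frac{N^2}{2\ell M}D(\pi).$

*(ii) If $H(X)=h\log q$ and $y=\min(h,\ell M)$, then*
$$E_{\rm fact}(\nu_{\ell,M};\pi)\le\frac{y(N-y)}{\ell M}\log q\le\Phi(N,\ell M)\log q.$$

*Proof.* For $a\in\mathbb Z$, let $A_a=\{i:0\le a+c_i\le M-1\}$. Group the pairs $(i,r)$ according to $a=r-c_i$ and apply Lemma 4 to each group:
$$\sum_{r=0}^{M-1}E(\mathbf z^r;\pi)=\sum_a\sum_{i\in A_a}h_i(a+c_i)-MH(X)\le\sum_aH(X_{A_a})-MH(X).\tag{6}$$

(i) The left-hand side of (6) is non-decreasing in $M$, so it suffices to bound it for $M\ge n$. In that case the non-empty sets $A_a$ are the $n-1$ prefixes $\{1,\dots,j\ell\}$, their $n-1$ complements, and $M-n+1$ copies of $[N]$. The right-hand side of (6) is then $\sum_{j=1}^{n-1}I(X_{\le j\ell};X_{>j\ell})$.

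For the second inequality, the chain rule gives $I(X_A;X_{A^c})\le\sum_{i\in A}I(X_i;X_{-i})$. The same holds with $A$ and $A^c$ exchanged. Each of the $n-1\le N/\ell$ terms is therefore at most $ND(\pi)/2$.

(ii) Let $g(x)=\sum_a\min(|A_a|,x)$. Since $H(X_A)\le\min(|A|,h)\log q$, the right-hand side of (6) is at most $(g(h)-Mh)\log q$. All the sets $A_a$ have size at most $\ell M$, so $g(h)-Mh\le g(y)-My$.

For $1\le j\le\min(n,M)$, exactly $n+M+1-2j$ of the sets $A_a$ contain at least $j$ rows. Summing these counts gives $g(j\ell)=j\ell(n+M-j)$. Hence
$$g(x)-Mx=\frac{x(N-x)}{\ell}\qquad\text{for } x=0,\ell,2\ell,\dots,\min(n,M)\ell.$$
Between consecutive multiples of $\ell$, the left-hand side is affine and the right-hand side is concave. As $y\le\min(n,M)\ell$, we obtain $g(y)-My\le y(N-y)/\ell$. Dividing by $M$ gives the first inequality. The second follows from (2) with $p=y/(\ell M)$. ∎

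If $\ell$ does not divide $N$, we set $n=\lceil N/\ell\rceil$ and complete the last row with constant coordinates. These affect neither $H(X)$ nor the errors, and deleting them from a schedule cannot increase its number of steps. Thus (5) remains valid, and so does Theorem 5(ii) with $n\ell$ in place of $N$.

## 4. Optimal planners and scaling limits

### 4.1 The minimax error

We first fit the wavefront to the two budgets. For $K\ge6s$, let
$$M=\min\big(\lfloor F/K\rfloor,\lfloor K/(6s)\rfloor\big),\qquad \ell=K-\lceil2sM\rceil.\tag{7}$$
The following estimate is checked in the appendix.

**Lemma 6.** *For all $K\le\min(N,F)$,*
$$\mathcal E(N,K,F)\le\Phi(N+K,F-K)+24s^3.$$
*If $K\ge6s$, the planner $\nu_{\ell,M}$ given by (7) belongs to $\mathcal N(K,F)$ and satisfies this bound.*

The leading term already matches Theorem 2 when $K\ll N$. To match it for every $K$, we concentrate all the parallel sampling in a small fraction of the steps and generate the remaining tokens one at a time.

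**Theorem 7.** *Let $q\ge2$ and $K\le\min(N,F)$, and write $\Phi=\Phi(N-K,F-K)$. Then*
$$\Phi\le\mathcal E(N,K,F)\le\Phi+216\big(\Phi^{3/4}+s^3\big).$$
*In particular, $\mathcal E(N,K,F)=(1+o(1))\Phi$ whenever $\Phi/s^3\to\infty$.*

*Proof.* The lower bound is Theorem 2. For the upper bound, set $u=N-K$ and $v=F-K$. If $u=0$, the autoregressive schedule has no error, so assume $u\ge1$.

Let $1\le K_0\le K$. Generate the first $u+K_0$ coordinates with a planner that has at most $K_0$ steps and $v+K_0$ masks. Then generate the other $K-K_0$ coordinates one by one in a fixed order. This adds $K-K_0$ steps, $K-K_0$ masks and no error, so the combined planner is in $\mathcal N(K,F)$. Applying Lemma 6 to the first part gives
$$\mathcal E(N,K,F)\le\Phi(u+2K_0,v)+24(1+u/K_0)^3.\tag{8}$$

Put $t=\max(1,\Phi^{1/4})$ and $K_0=\min(K,\lceil u/t\rceil)$. Since $\Phi\le u$, we have $t\le u$ and hence $K_0\le2u/t$. Replacing $p$ by $p/\lambda$ in (2) shows that $\Phi(\lambda u,v)\le\lambda^2\Phi(u,v)$ for $\lambda\ge1$. The first term in (8) is therefore at most
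$$(1+4/t)^2\Phi\le\Phi+24\Phi/t\le\Phi+24\Phi^{3/4}.$$
Moreover $1+u/K_0\le\max(s,2t)$ and $s\geq1$, so the second term is at most $192(\Phi^{3/4}+s^3)$. ∎

Let $F^*(N,K,\varepsilon)$ be the smallest $F$ such that $\mathcal E(N,K,F)\le\varepsilon N$.

**Corollary 8.** *Let $N\to\infty$.*

*(i) (Diverging speed-up.) Suppose that $N^{2/3}\ll K\ll N$, and fix $\varepsilon\in(0,1)$. Then*
$$\frac{F^*(N,K,\varepsilon)}N\to\begin{cases}1/(4\varepsilon)&\text{if }\varepsilon\le1/2,\\ 1-\varepsilon&\text{if }\varepsilon\ge1/2.\end{cases}$$

*(ii) (Bounded speed-up.) Suppose that $N/K\to\bar s\in(1,\infty)$. If $N\ll F\ll N^2$, then*
$$\mathcal E(N,K,F)\sim\Big(1-\frac1{\bar s}\Big)^2\frac{N^2}{4F}.$$
*For general $F\geq K$, the error $\mathcal E(N,K,F)$ stays bounded if and only if $N^2/F$ does.*

*Proof.* In case (i) we have $s^3=o(N)$. If $F/N\to\beta>0$, Theorem 7 gives $\mathcal E/N\to\Phi(1,\beta)$. This limit is continuous and strictly decreasing in $\beta$, and $\mathcal E$ is non-increasing in $F$. The claim follows by solving $\Phi(1,\beta)=\varepsilon$. In case (ii), $s^3$ is bounded and both claims follow from Theorem 7 and (2). ∎

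In the range of part (i), the number of masks depends on the accuracy but not on the speed-up. The speed-up only determines the number of schedules. For $\varepsilon\le1/2$, the planner (7) uses $(1+o(1))s/(4\varepsilon)$ of them. This too is optimal, because $M$ schedules have at most $KM$ masks. Part (ii) shows that an error independent of $N$, as enjoyed by the random order, requires a quadratic number of masks and no more.

Some additive term in $s$ is unavoidable in Theorem 7. To see this, let $q\ge N$ be a prime power and, as in [5], take the uniform law on a Reed–Solomon code of dimension $h$. It satisfies $H(X_A)=\min(|A|,h)\log q$. Averaging (1) over $h\in[N]$ gives $\frac1N\sum_k\binom{|z_k|}2\log q$, so $\mathcal E\ge(s-1)/2$ for every $F$.

### 4.2 The case of a target with given entropy

The constant $1/4$ comes from targets whose entropy is half the maximum. For $\eta\in(0,1)$, let $\mathcal P_\eta$ be the set of targets with $|H(X)/\log q-\eta N|\le1$. The next theorem, proved in the appendix, gives the minimax error at every entropy level.

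**Theorem 9.** *Fix $\eta\in(0,1)$. Suppose that $N/K\to\infty$, $F\ge N$ and $NF=o(K^3)$. Then*
$$\inf_{\nu\in\mathcal N(K,F)}\ \sup_{\pi\in\mathcal P_\eta}E_{\rm fact}(\nu;\pi)=(1+o(1))\,\eta(1-\eta)\frac{N^2}F\log q.$$
*The planner $\nu_{\ell,M}$ given by (7), which does not depend on $\eta$, attains this value.*

In units of $\log q$, the error is thus the entropy $\eta N$ times the redundancy $(1-\eta)N$, divided by the number of masks.

### 4.3 The case of fewer steps

By (5), a wavefront spends about $nM$ steps starting its rows one after another. At fixed accuracy this is of order $s^2$, which explains the condition $K\gg N^{2/3}$. Arranging the rows in a $d$-dimensional grid reduces the overhead to order $s^{2/d}$.

**Theorem 10.** *Let $d\ge1$ be an integer, $\varepsilon\in(0,1]$ and $K\le N$. Assume that $\varepsilon K\ge2d^2(2s)^{2/d}$. Then there is a planner with at most $K$ steps, at most $2(2d/\varepsilon)^ds$ schedules and at most $2(2d/\varepsilon)^dN$ masks such that*
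$$E_{\rm fact}\le\varepsilon ND(\pi)\qquad\text{for every target }\pi.$$

*Proof.* Let $\mu=(2s)^{1/d}$ and $R=\lceil d\mu/\varepsilon\rceil$. Choose distinct labels in
$$\{1,\dots,\lceil K/2\rceil\}\times\{0,\dots,\lceil\mu\rceil-1\}^d,$$
a set with at least $N$ elements. Run $\mathbf z^r$ with $r$ uniform on $\{0,\dots,R-1\}^d$.

The integer $\langle r,c_i\rangle$ lies between $0$ and $d^2\mu^2/\varepsilon\le K/2$. Hence $\tau_i(r)\in\{1,\dots,K\}$. There are at most $R^d\le(2d\mu/\varepsilon)^d=2(2d/\varepsilon)^ds$ schedules, each with at most $K$ masks.

Lemma 4 with $A=[N]$ and $a=r$ gives
$$E_{\rm fact}=\sum_i\mathbb E[h_i(r)]-H(X)\le\sum_i\big(\mathbb E[h_i(r)]-\mathbb E[h_i(r+c_i)]\big).$$
The function $h_i$ takes values in $[H(X_i\mid X_{-i}),H(X_i)]$, an interval of length $I(X_i;X_{-i})$. The laws of $r$ and $r+c_i$ are at total variation distance at most $d\mu/R\le\varepsilon$. The $i$-th term is therefore at most $\varepsilon I(X_i;X_{-i})$. ∎

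**Corollary 11.** *(i) Fix $\varepsilon,\delta\in(0,1)$ and let $d=\lceil2/\delta\rceil$. For all large $N$ and all $K$ with $N^\delta\le K\le N$,*
$$(1-\varepsilon)N\le F^*(N,K,\varepsilon)\le2(2d/\varepsilon)^dN.$$

*(ii) For every integer $d\ge1$ and every $K\le N$, some planner in $\mathcal N(K,K^{d+1})$ satisfies $E_{\rm fact}\le d^2(2s)^{1+2/d}D(\pi)$ for all $\pi$.*

*Proof.* (i) Theorem 2, with $\min(K,F)$ in place of $K$, gives $\mathcal E\ge N-F$ and hence the lower bound. Theorem 10 applies for large $N$ because $s^{2/d}\le N^{\delta(1-\delta)}=o(K)$.

(ii) Let $\varepsilon=2d^2(2s)^{2/d}/K$, so that $\varepsilon N=d^2(2s)^{1+2/d}$. If $\varepsilon\le1$, apply Theorem 10. The number of masks is at most $2NK^d/(2s)^2\le K^{d+1}$. If $\varepsilon>1$, use the one-step schedule, whose error is $\sum_iI(X_i;X_{<i})\le ND(\pi)$. ∎

Polynomially many masks therefore recover the random-order guarantee up to an arbitrarily small power of $s$.

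## 5. Extensions and future work

Theorem 7 does not determine $\mathcal E$ when $\Phi$ is of order $s^3$ or smaller. In particular, for $K=N^\delta$ with $\delta\leq2/3$ we know that $F^*$ is linear in $N$, but not how it depends on $\varepsilon$. The lower bound grows like $1/\varepsilon$, while the upper bound grows like a higher power of $1/\varepsilon$. We also do not know whether polynomially many masks can give a small error per token in a number of steps that is independent of $N$.

A second question concerns the divergence $\mathrm{KL}(\pi\|p_{\rm alg})$. Our upper bounds apply to it on every alphabet. Proposition 3(ii) matches them, even against adaptive planners, in the regime of Corollary 8(i) when $q$ is a power of two with $\log q\gg\log N$. On a small alphabet, adaptivity or the mixing of schedules might improve on the curve found here.

Finally, the number of masks is only a proxy for the difficulty of training, since a network shares its parameters between masks. It would be useful to test whether a denoiser trained on wavefront masks alone has a smaller learning error than one trained on all masks.

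## A. Additional proofs

### A.1 An observation on mixtures

Let $\pi=\sum_{j=1}^m\lambda_j\pi_j$ be a mixture, and let $J$ be the index of the component from which $X$ is drawn. Then
$$H(X_i\mid X_S)\ge H(X_i\mid X_S,J),\qquad H(X\mid J)\le H(X)\le H(X\mid J)+\log m.\tag{9}$$
Substituting into (1) shows that, for every schedule,
$$E(\mathbf z;\pi)\ge\sum_j\lambda_jE(\mathbf z;\pi_j)-\log m.\tag{10}$$

### A.2 Proof of Proposition 3

Work first over $\mathbb Z_{q_0}$, for some $q_0\ge2$. Let $C^1,\dots,C^m$ be independent copies of the random subgroup in the proof of Theorem 2, with the optimal $p$. Put $\gamma=\sqrt{\log(2|\mathcal F|)/m}$.

A step of an admissible schedule is a pair $(S,z)$ with $S\in\mathcal F$ and $S\subsetneq S\cup z\in\mathcal F\cup\{[N]\}$. There are at most $|\mathcal F|^2$ such pairs. For each pair, the variables $\mathrm{TC}_{\pi_{C^j}}(z\mid S)$, $1\le j\le m$, are i.i.d. with values in $[0,|z|\log q_0]$. By Hoeffding's inequality [8], their average falls more than $\gamma|z|\log q_0$ below its mean with probability at most $e^{-2m\gamma^2}=(2|\mathcal F|)^{-2}$.

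By a union bound, we can fix subgroups for which this happens for no pair. Summing over the steps and using (4), we get
$$\frac1m\sum_{j=1}^mE(\mathbf z;\pi_{C^j})\ge(\Phi-\gamma N)\log q_0\qquad\text{for every admissible }\mathbf z.\tag{11}$$

(i) If $N\le2$, then $\Phi\le1$ and there is nothing to prove. Otherwise take $q_0=q$ and $m=N^3$. Since $\log(2|\mathcal F|)\le(N+1)\log2\le N$, we have $\gamma N\le1$. By (10) and (11), the uniform mixture of the $\pi_{C^j}$ has the required property.

(ii) Take $q_0=2$ and identify $\mathcal X$ with $\mathbb Z_2^m$. Let $\pi$ be uniform on the subgroup $C^1\times\dots\times C^m$ of $\mathcal X^N$. Entropies add over the $m$ independent layers, so (11) gives $E(\mathbf z;\pi)\ge L$ for every admissible $\mathbf z$, where $L=(\Phi-\gamma N)\log q$.

Every marginal of $\pi$ is uniform on its support. Hence, whenever $\pi(x)>0$, we have $\pi(x)=e^{-H(X)}$ and $\pi(x_i\mid x_S)=e^{-H(X_i\mid X_S)}$. By (1),
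$$p(x;\mathbf z):=\prod_k\prod_{i\in z_k}\pi(x_i\mid x_{\mathbf z_{<k}})=\pi(x)\,e^{-E(\mathbf z;\pi)}.$$
Let $\nu(\mathbf z;x)$ be the probability that the rule selects $\mathbf z$ when the tokens revealed to it are those of $x$. Then $\sum_{\mathbf z}\nu(\mathbf z;x)=1$ and
$$p_{\rm alg}(x)=\sum_{\mathbf z}\nu(\mathbf z;x)\,p(x;\mathbf z).$$
Only admissible schedules contribute, so $p_{\rm alg}(x)\le e^{-L}\pi(x)$ on the support of $\pi$. It follows that $\mathrm{KL}(\pi\|p_{\rm alg})\ge L$, and we conclude using $|\mathcal F|\le F$. ∎

### A.3 Proof of Lemma 6

If $K<6s$, the one-step schedule gives $\mathcal E\le N=sK\le6s^2$, which is enough. Assume therefore that $K\ge6s$. Then $M\ge1$, and
$$K-\ell=\lceil2sM\rceil\le3sM\le K/2.$$
With $n=\lceil N/\ell\rceil$, we have $n-1\le N/\ell\le2s$ and $n\ell\le N+K$. By (5), each schedule has at most $\ell+2sM\le K$ steps. There are thus at most $KM\le F$ masks, and $\nu_{\ell,M}\in\mathcal N(K,F)$.

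Let $y$ be as in Theorem 5(ii), and set $p=y/(\ell M)\in[0,1]$. Then $pM\le N/\ell\le2s$, and
$$\frac{E_{\rm fact}}{\log q}\le p(n\ell-p\ell M)=p(n\ell-pKM)+p^2M(K-\ell)\le\Phi(N+K,KM)+12s^3.$$
If $M=\lfloor F/K\rfloor$, then $KM\ge F-K$, so the first term is at most $\Phi(N+K,F-K)$. Otherwise $M=\lfloor K/(6s)\rfloor\ge K/(12s)$, so the first term is at most $(2N)^2/(4KM)\le12s^3$. ∎

### A.4 Proof of Theorem 9

*Upper bound.* The assumptions give $F/K\to\infty$ and $F/K=o(K/s)$. Eventually, then, (7) yields $M=\lfloor F/K\rfloor$. Moreover $\ell\sim K$, $\ell M\sim F$ and $n\ell\sim N$.

For $\pi\in\mathcal P_\eta$ we have $h=\eta N+O(1)$. This is eventually smaller than $\ell M$, because $F\ge N$ and $\eta<1$. Theorem 5(ii) therefore gives, uniformly over $\mathcal P_\eta$,
$$\frac{E_{\rm fact}}{\log q}\le\frac{h(n\ell-h)}{\ell M}=(1+o(1))\,\eta(1-\eta)\frac{N^2}F.$$

*Lower bound.* Let $\nu\in\mathcal N(K,F)$, and apply Lemma 1 to its family of masks with $p=\eta N/F$. Let $C_0$ equal $\mathbb Z_q^N$ with probability $\lambda$ and $\{0\}$ otherwise.

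The mean $\mathbb E\log|C|$ is continuous in $\lambda$. It is at most $pF\log q=\eta N\log q$ at $\lambda=0$, and it equals $N\log q$ at $\lambda=1$. We can therefore choose $\lambda$ so that $\mathbb E\log|C|=\eta N\log q$. Lemma 1 then gives
$$\mathbb E[E_{\rm fact}(\nu;\pi_C)]\ge L,\qquad L=\frac{\eta N}F\big((1-\eta)N-K\big)\log q.$$

Consider all laws on subgroups that satisfy $\mathbb E\log|C|=\eta N\log q$. They form the intersection of a simplex with a hyperplane, and the extreme points of this set have at most two atoms. The mean of $E_{\rm fact}(\nu;\pi_C)$ is linear in the law, so it is at least $L$ at some extreme point. Let $\pi$ be the corresponding mixture of at most two distributions $\pi_C$.

By (9) we have $\pi\in\mathcal P_\eta$, and by (10) we have $E_{\rm fact}(\nu;\pi)\ge L-\log2$. Finally, $K=o(N)$ and $N^2/F\gg s^3\to\infty$, so
$$L-\log2=(1+o(1))\,\eta(1-\eta)\frac{N^2}F\log q.\qquad∎$$
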